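\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\clmn}{col}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\begin{document}

\title[Adaptive Solvers over Infinite Sets of Sketches]{Convergence of Adaptive Linear Solvers over Infinite Sets of Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Row-action and column-action linear solvers are tailored to a problem or a machine by choosing their sketches adaptively. For arbitrary adaptive choices, worst case guarantees are available when the sketches come from a finite set, and they fail for unrestricted sketches. In this work, we determine exactly which sets of numbers may serve as sketch entries. If no real rational function maps tuples from the set onto a dense subset of the line, then every sweep through the system reduces the error by a fixed factor, however long the sweep takes and whatever the solver does in the meantime. Otherwise, some solver sweeps through some consistent system infinitely often and fails to converge. Floating point numbers with fixed precision and unbounded exponent are of the first kind, so rounding its sketches gives any adaptive solver this guarantee.
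\end{abstract}

\maketitle

\section{Introduction}
\label{section-introduction}

Row-action and column-action solvers compress a linear system with a sketch, solve the compressed system, and repeat \cite{strohmer2009,gower2015}. Much of their appeal lies in the freedom to choose the sketches. For instance, a solver may form combinations of the equations held in memory for as long as it sees fit before it loads any others. It is then natural to ask how much of this freedom can be used without losing convergence.

Patel, Jahangoshahi and Maldonado proposed a general theory for this question. For solvers that are $N$-Markovian and exploratory with probability $\pi$, their main result \cite[Theorem 4.6]{PJM2021} supplies stopping times with $\mathbb{E}[\tau_k]\le k[1+N\rnk(A)/\pi]$, between which the squared error shrinks by random factors $\gamma_k<1$. To keep these factors away from one, they assume either that the search directions form a finite set, or that a certain random determinant is bounded below in expectation. Their theory for block solvers splits in the same way \cite{PJM2022}.

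Finiteness is equally central to the theory of products of projections. Projections onto finitely many subspaces of $\R^q$ converge in every order \cite{prager1960,amemiya1965}. The result closest to ours is that of Kirchheim, Kopeck\'a and M\"uller \cite{KKM2009,KKM2011}, who showed that the iterates obey an inequality of Sakai's type \cite{sakai1995},
\begin{equation}\label{displacement}
\norm{y_t-y_s}^2\le C\left(\norm{y_s}^2-\norm{y_t}^2\right),\qquad s\le t,
\end{equation}
where $C$ depends on $q$ and on the number of subspaces. Later developments also concern finite families \cite{gunturk2019,kopecka2019,bauschke2026}, or else treat countable families under restrictions on the order \cite{eskandari2024,eskandari2026}.

A well-known example shows that finiteness cannot simply be dropped. Apply a row-action solver to $x=0$ in $\R^2$, and turn the sketch vector by an angle of about $1/k$ at iteration $k$. The squared angles are summable, so the iterates circle the solution forever. This can be done with integer sketches, and while using both of the original equations on every turn.

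To settle what can replace finiteness, we characterize the admissible sets $\Sigma\supset\{0,1\}$ of sketch entries. Call $\Sigma$ \emph{thin} if no real rational function $f$, in any number $m$ of variables, has $f(\Sigma^m)$ dense in $\R$. If $\Sigma$ is thin, we prove that every vector or block solver with sketch entries in $\Sigma$ satisfies \eqref{displacement}, with a constant that depends only on $\Sigma$ and the dimensions of the system. If $\Sigma$ is not thin, we construct a solver that uses every equation infinitely often and does not converge (Theorem \ref{theorem-main}). For thin $\Sigma$, the random factors of \cite{PJM2021} can consequently be replaced by one deterministic factor, with no finiteness, Markov or determinant assumption, and with no bound on the time that exploration takes (Corollary \ref{corollary-stopping}). This requires a quantitative notion of exploration, and we show by example that the qualitative one is insufficient. For $p$-bit floating point numbers with unbounded exponent, the best constant in \eqref{displacement} is $2^{\Theta(p)}$ in fixed dimensions.

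Two ingredients come from earlier work. The idea of proving \eqref{displacement} with a function whose gradient is tangent to every subspace, built by Whitney extension, is due to Kirchheim, Kopeck\'a and M\"uller. Our construction differs in that its bounds do not depend on the number of subspaces. Thinness is a variant of the sparseness of Friedman and Miller \cite{friedman2001}, and conditions of this kind are known to force metric smallness \cite{fornasiero2011,hieronymi2015,walsberg2019}.

We proceed as follows. In \S\ref{section-method}, we describe the solvers. In \S\ref{section-notation}, we fix notation. In \S\ref{section-convergence}, we prove the characterization and derive rates. In \S\ref{section-applications}, we treat finite sets of sketches, floating point sketches and streaming equations. In \S\ref{section-conclusion}, we summarize and state the limitations.

\section{The Generic Adaptive Method}
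\label{section-method}

Let $Ax=b$ be a consistent system with $0\ne A\in\R^{n\times d}$, and let $x_0\in\R^d$. At iteration $k$, the solver selects a matrix $W_k$, the \emph{sketch}, with any finite number of columns. The selection may be random and may depend on the entire history. A row-action solver then computes
\begin{equation}\label{row-action}
x_{k+1}=x_k+A'W_k(W_k'AA'W_k)^\dagger W_k'(b-Ax_k),
\end{equation}
and a column-action solver computes
\begin{equation}\label{column-action}
x_{k+1}=x_k+W_k(W_k'A'AW_k)^\dagger W_k'A'(b-Ax_k).
\end{equation}
An \emph{alphabet} is a set $\Sigma\subset\R$ that contains $0$ and $1$. A \emph{run over $\Sigma$} is any sequence generated by \eqref{row-action} or by \eqref{column-action} in which all sketch entries lie in $\Sigma$. The entries of $A$, $b$ and $x_0$ are arbitrary real numbers.

Following \cite{PJM2021,PJM2022}, we analyze both iterations at once. For \eqref{row-action}, put $M=A$ and $y_k=x_k-x^*$, where $x^*$ is the solution nearest to $x_0$. For \eqref{column-action}, put $M=A'$ and $y_k=Ax_k-b$. In either case, $y_k\in\row(M)\subset\R^q$ with $q\in\{d,n\}$, and
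\begin{equation}\label{recursion}
y_{k+1}=y_k-Q_ky_k,
\end{equation}
where $Q_k$ is the orthogonal projection onto $\clmn(M'W_k)$. Hence,
\begin{equation}\label{pythagoras}
\norm{y_s}^2-\norm{y_t}^2=\sum_{k=s}^{t-1}\norm{y_{k+1}-y_k}^2.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{displacement} always holds with $t-s$ in place of $C$. Our concern is with constants that do not grow with $t-s$.

\section{Notation}
\label{section-notation}

Norms are Euclidean or spectral, $\{e_i\}$ is the standard basis, and $B(z,r)$ is a closed ball. Let $\cF^k$ be the $\sigma$-algebra of everything known just before $W_k$ is selected. A \emph{window} $[s,t)$ consists of the iterations $s\le k<t$. Its \emph{reach} is
\begin{equation}
\theta(s,t)=\max_{s\le k<t}\norm{Q_ky_s}/\norm{y_s},
\end{equation}
with $\theta(s,t)=1$ if $y_s=0$. A window is a \emph{sweep} if every standard basis vector is a column of one of its sketches. If $m_i'$ are the nonzero rows of $M$, then the reach of a sweep is at least
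\begin{equation}
\theta_M=\min_{y\in\row(M),\,\norm{y}=1}\ \max_i\ |m_i'y|/\norm{m_i}>0.
\end{equation}

A \emph{flat} is a nonempty affine subspace $F\subset\R^q$. The point of $F$ nearest to $x$ is $\Pi_Fx=P_Fx+p_F$, where $P_F$ is an orthogonal projection matrix and $p_F=\Pi_F0$. A $C^1$ function $\psi$ is \emph{tangent} to a family $\cL$ of flats on a set $U$ if
\begin{equation}
P_F\nabla\psi(x)=\nabla\psi(x)\qquad\text{for all }F\in\cL,\ x\in F\cap U.
\end{equation}
When $U$ is omitted, it is $\R^q$. By the chain rule, a smooth function of finitely many tangent functions is tangent. We write $[\psi]$ for the Lipschitz constant of $\nabla\psi$.

For $K\ge1$, a \emph{$K$-bump} for $\cL$ on $B(z,r)$ is a function $\psi:\R^q\to[0,1]$, tangent to $\cL$, such that $\psi(z)=1$, $\psi(x)=0$ for $\norm{x-z}\ge r$, and $[\psi]\le K/r^2$. The gradient of a bump vanishes at $z$ and on the boundary of the ball. Therefore,
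\begin{equation}\label{bump-facts}
\norm{\nabla\psi}\le K/r\ \text{ on }\R^q,\qquad \psi\ge1/2\ \text{ on }B(z,r/\sqrt K).
\end{equation}

Finally, if $f=g/h$ is a quotient of real polynomials in $m$ variables, then $f(\Sigma^m)$ is the set of its values at those $\sigma\in\Sigma^m$ for which $h(\sigma)\ne0$. A subset of $\R$ has \emph{complexity at most $m$} if it is covered by $m$ such sets, with all degrees at most $m$. A family of flats has complexity at most $m$ if the set of all entries of its $P_F$ and $p_F$ does.

The coefficients here are unrestricted. Thus, if $T$ has complexity at most $m$, then the numbers obtainable from elements of $T$ and $m$ fixed real constants by at most $m$ arithmetic operations form a set whose complexity is bounded in terms of $m$ alone. In particular, we may translate and dilate a family of flats, or form all flats defined by a bounded number of its equations, and the complexity stays bounded in terms of $m$ and $q$.

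\section{Strong Convergence of the Generic Adaptive Method}
\label{section-convergence}

Our main analytic tool is the $C^{1,1}$ form of Whitney's extension theorem \cite{whitney1934,glaeser1958}.

\begin{theorem}\label{theorem-whitney}
Let $X\subset\R^q$ be compact. Suppose $f:X\to\R$ and $g:X\to\R^q$ satisfy, for all $x,\tilde x\in X$,
\[
\norm{g(\tilde x)-g(x)}\le\Lambda\norm{\tilde x-x},\qquad
|f(\tilde x)-f(x)-g(x)'(\tilde x-x)|\le\Lambda\norm{\tilde x-x}^2.
\]
Then $f$ extends to a $C^1$ function on $\R^q$ with $\nabla f=g$ on $X$ and $[f]\le c_q\Lambda$, where $c_q$ depends only on $q$.
\end{theorem}

We will use this theorem to build bumps. A projection step changes the value of a bump only to second order, so leaving its ball has a definite cost in \eqref{pythagoras}. The property of the alphabet that makes the construction possible is the following.

\begin{definition}[Thin]\label{definition-thin}
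An alphabet $\Sigma$ is thin if there is no $m\in\mathbb N$ and no quotient $f$ of real polynomials in $m$ variables for which $f(\Sigma^m)$ is dense in $\R$.
\end{definition}

The definition is qualitative, but it forces gaps at every location and scale, uniformly in the coefficients. The proof combines a standard dimension count from valuation theory with the passage to difference quotients used in \cite{fornasiero2011}. See \cite{walsberg2019} for a related statement about definable families.

\begin{lemma}\label{lemma-gaps}
Let $\Sigma$ be thin. For each $m$, there is a $\lambda(m)\ge2$ such that, if $T\subset\R$ has complexity at most $m$, then every bounded interval $I$ contains an open interval of length $|I|/\lambda(m)$ that is disjoint from $T$.
\end{lemma}

\begin{proof}
It suffices to treat a single set $f(\Sigma^m)$, since the result can then be applied $m$ times in succession. By an affine change of $f$, we may take $I=[0,1]$. If the claim fails, then there are $f_\nu=g_\nu/h_\nu$, with degrees at most $m$, such that $f_\nu(\Sigma^m)$ comes within $1/\nu$ of every point of $[0,1]$.

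Fix a nonprincipal ultrafilter on $\mathbb N$, and let $\R^*$ be the ordered field of real sequences modulo this ultrafilter. An element $u\in\R^*$ is finite if $|u|$ is bounded by a real number, and in that case $\st(u)\in\R$ denotes its limit along the ultrafilter. Let $\mathbb K\subset\R^*$ be the field generated by the sequences with values in $\Sigma$, and let $\mathbb K_0$ be the subfield of $\R$ formed by the limits of the finite elements of $\mathbb K$. Each coefficient of $(g_\nu)$ or $(h_\nu)$ is an element of $\R^*$. Let $V$ be their span over $\mathbb K$, and let $D<\infty$ be its dimension. By choosing $\sigma_\nu\in\Sigma^m$ with $f_\nu(\sigma_\nu)\to t$, we see that every $t\in(0,1)$ equals $\st(u/v)$ for some nonzero $u,v\in V$.

Call nonzero $u,v\in V$ equivalent if, for some $c\in\mathbb K$, the element $cu/v$ is finite and has a nonzero limit. Pairwise inequivalent elements are linearly independent over $\mathbb K$. Indeed, dividing a nontrivial relation by its term of largest absolute value and taking limits would give $1=0$. Hence, there are at most $D$ classes. For a representative $v_i$ of each class, let
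\[
V_i=\{\st(u/v_i):u\in V,\ u/v_i\text{ finite}\}.
\]
This is a vector space over $\mathbb K_0$ of dimension at most $D$. Indeed, any $D+1$ elements of $V$ satisfy a nontrivial relation over $\mathbb K$, which we may divide by its coefficient of largest absolute value before taking limits. Let $S\subset\R$ be a finite set that contains a basis of every $V_i$.

If $t=\st(u/v)\in(0,1)$, choose $i$ and $c\in\mathbb K$ so that $cv/v_i$ is finite with a nonzero limit. Then
\[
t=\st(cu/v_i)/\st(cv/v_i)\in\mathbb K_0(S).
\]
By the definition of $\mathbb K_0$, it follows that $t$ lies in the closure of $f(\Sigma^l)$ for some $l$ and some quotient $f$ of polynomials over $\mathbb Q(S)$. There are only countably many such $f$. By Baire's theorem, one of the sets $f(\Sigma^l)$ is dense in a neighborhood of some point $t_0$. Then $(f(X)-t_0)/(f(Y)-t_0)$ maps $\Sigma^{2l}$ onto a dense subset of $\R$, which contradicts thinness.
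\end{proof}

We take $\lambda$ to be nondecreasing. In the next two lemmas, $\Sigma$ is thin, and $\alpha\lesssim\beta$ means that $\alpha\le\lambda(\bar m)^{\bar m}\beta$ for an integer $\bar m$ that depends only on $m$ and $q$. In particular, \emph{no implied constant depends on the number of flats}. We first treat flats that are so nearly parallel that they cannot cross inside a given ball.

\begin{lemma}\label{lemma-local}
For each $m$ and $q$, there is a $\kappa\in(0,1/2]$ with $1/\kappa\lesssim1$ for which the following holds. Let $\cL$ be a finite family of flats of complexity at most $m$, each of which meets $B=B(0,1)$. Let $F_*\in\cL$, and suppose
\begin{equation}\label{parallel}
\norm{P_E-P_F}\le\kappa\norm{p_E-p_F}\qquad\text{for all }E,F\in\cL.
\end{equation}
\begin{enumerate}
\item If $v\in\R^q$ satisfies $\norm{(P_E-P_F)v}\le L\norm{p_E-p_F}$ for all $E,F\in\cL$, then there is a function $f$, tangent to $\cL$ on $B$, with $[f]\lesssim L$ and with $\norm{\nabla f-P_{F_*}v}\lesssim L$ on $B$.
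\item There is a $K$-bump for $\cL$ on $B$ with $K\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, we use only that $\kappa\le1/2$. Let $x\in E\cap B$ and $\tilde x\in F\cap B$. Since $p_E=(I-P_E)x$ and $p_F=(I-P_F)\tilde x$,
\begin{align*}
x-\Pi_Fx&=(P_E-P_F)x+p_E-p_F,\\
p_E-p_F&=(I-P_E)(x-\tilde x)+(P_F-P_E)\tilde x.
\end{align*}
Thus, \eqref{parallel} gives
\begin{equation}\label{no-crossing}
\dist(x,F)\le2\norm{p_E-p_F},\qquad \norm{p_E-p_F}\le2\norm{x-\tilde x}.
\end{equation}
Distinct flats have distinct $p_F$ by \eqref{parallel}, so the sets $F\cap B$ are disjoint. Let $X$ be their union.

For $l\ge0$, put two flats in the same \emph{cluster of level $l$} if they are joined by a chain of flats in $\cL$ whose consecutive points $p_F$ are at most $2^{1-l}$ apart. These partitions are nested. Level $0$ has a single cluster, and all sufficiently high levels consist of singletons. In each coordinate, a chain must jump over the gap that Lemma \ref{lemma-gaps} places between its endpoints. Hence,
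\begin{equation}\label{cluster-diameter}
\norm{p_E-p_F}\le\sqrt q\,\lambda(m)\,2^{1-l}\lesssim2^{-l}
\end{equation}
whenever $E$ and $F$ share a cluster of level $l$. Choose one representative from each cluster, with $F_*$ at level $0$, and let $F^l$ be the representative of the cluster of $F$ at level $l$. Define affine functions by
\[
f_{F,0}(x)=v'P_{F_*}x,\qquad f_{F,l+1}=f_{F,l}\circ\Pi_{F^{l+1}}.
\]
The function $f_{F,l}$ depends only on the cluster of $F$ at level $l$. For large $l$, we have $F^l=F$, and $f_{F,l}$ equals a fixed affine function $f_F$ whose gradient $v_F$ satisfies $P_Fv_F=v_F$.

Now, fix $F$. Write $P_l=P_{F^l}$, $v_l=\nabla f_{F,l}$ and $u_l=v_l-P_lv$. Then $v_{l+1}=P_{l+1}v_l$, $u_0=0$, $P_lu_l=u_l$, and
\begin{align*}
u_{l+1}&=P_{l+1}\big(u_l+(P_l-P_{l+1})v\big),\\
v_l-v_{l+1}&=(I-P_{l+1})(P_l-P_{l+1})(v+u_l).
\end{align*}
The flats $F^l$ and $F^{l+1}$ share a cluster of level $l$. By \eqref{cluster-diameter}, the first identity yields $\norm{u_l}\lesssim L$ for all $l$, and then the second yields $\norm{v_l-v_{l+1}}\lesssim L2^{-l}$. For $x\in F\cap B$, the vector $x-\Pi_{F^{l+1}}x$ is orthogonal to $v_{l+1}$, and its norm is $\lesssim2^{-l}$ by \eqref{no-crossing} and \eqref{cluster-diameter}. Therefore,
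\[
|f_{F,l}(x)-f_{F,l+1}(x)|=|(v_l-v_{l+1})'(x-\Pi_{F^{l+1}}x)|\lesssim L4^{-l}.
\]
Summing over the levels from $l$ onward,
\begin{equation}\label{tails}
\norm{v_F-\nabla f_{F,l}}\lesssim L2^{-l},\qquad |f_F-f_{F,l}|\lesssim L4^{-l}\ \text{ on }F\cap B.
\end{equation}

Define $f=f_F$ and $g=v_F$ on $F\cap B$. For two points of the same flat, both left hand sides in Theorem \ref{theorem-whitney} vanish. For $x\in E\cap B$ and $\tilde x\in F\cap B$ with $E\ne F$, choose $l\ge0$ with $2^{-l}<\norm{p_E-p_F}\le2^{1-l}$. Then $f_{E,l}=f_{F,l}$, and $2^{-l}\le2\norm{x-\tilde x}$ by \eqref{no-crossing}. Comparing $f_E$ and $f_F$ with this common affine function through \eqref{tails} verifies the hypotheses of Theorem \ref{theorem-whitney} with $\Lambda\lesssim L$. The extension is tangent on $B$. Its gradient is within $\lesssim L$ of $P_{F_*}v$ on $X$, by \eqref{tails} with $l=0$, and hence on all of $B$. This proves the first part.

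For the second part, apply the first part to each $v=e_i$ with $L=\kappa$, and subtract constants. We obtain a map $h=(h_1,\ldots,h_q)$ whose components are tangent on $B$, with $h(0)=0$, $[h_i]\lesssim1$, and $\norm{h(x)-P_{F_*}x}\lesssim\kappa$ on $B$. By Lemma \ref{lemma-gaps}, there is an open interval $J\subset(0,1/4)$, of length $c\gtrsim1$, that contains none of the numbers $\norm{p_F}^2$. None of these constants depends on $\kappa$. So, we may fix $\kappa\gtrsim1$ such that $\kappa<c/12$ and $\norm{h(x)-P_{F_*}x}\le1/4$ on $B$.

Let $h_0(x)=\norm{(I-P_{F_*})x}^2$. For $x\in F\cap B$, the vectors $(I-P_{F_*})x$ and $p_F$ lie in $B$ and differ by $(P_F-P_{F_*})x$. Hence, $|h_0(x)-\norm{p_F}^2|\le4\kappa<c/3$, and $h_0(X)$ avoids the closed middle third of $J$. Choose smooth $\chi_1,\chi_2:\R\to[0,1]$, with first and second derivatives $\lesssim1$, as follows. The function $\chi_1$ equals one to the left of this middle third and zero to its right, while $\chi_2(0)=1$ and $\chi_2=0$ on $[1/4,\infty)$. On $B$, set
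\[
\psi=\chi_1(h_0)\,\chi_2(\norm{h}^2).
\]
The gradient of the first factor vanishes on $X$, so $\psi$ is tangent on $B$. Also, $\psi(0)=1$. If $\psi(x)\ne0$, then $h_0(x)<1/4$ and $\norm{P_{F_*}x}<3/4$, so $\norm{x}^2<13/16$. Extending $\psi$ by zero gives the required bump.
\end{proof}

In general, flats do cross. The next proof collects the places where they can cross into a family of lower dimension, handles that family by induction, and uses Lemma \ref{lemma-local} everywhere else.

\begin{lemma}\label{lemma-bump}
Every finite family $\cL$ of flats in $\R^q$ of complexity at most $m$ has a $K$-bump on every ball, with $K\lesssim1$.
\end{lemma}

\begin{proof}
We use induction on the largest dimension $j$ of a member of $\cL$, for all $m$ at once. The base case is the empty family ($j=-1$), for which any fixed smooth bump will do. By translation and dilation, we may assume that the ball is $B(0,1)$.

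\emph{Step 1: a family of lower dimension.} Let $\cL_j$ consist of the members of dimension $j$. For $F\in\cL_j$ and $1\le i\le q$, define the affine function $\ell_{F,i}(x)=e_i'(x-\Pi_Fx)$. Let $\cG$ consist of all flats of dimension less than $j$ that are obtained by intersecting a member of $\cL$ with the zero sets of some (possibly none) of the $\ell_{F,i}$. At most $q$ zero sets are needed for each such flat, so the complexity of the finite family $\cG$ is bounded in terms of $m$ and $q$. By induction, $\cG$ has an $L$-bump $\psi_0$ on $B(0,1)$ with $L\lesssim1$. Let
\[
\rho(x)=\min\Big\{1,\dist\Big(x,\bigcup\cG\Big)\Big\},\qquad\Omega=\{x:\rho(x)>0\},
\]
where $\rho\equiv1$ if $\cG$ is empty. We claim that, for $E\in\cL_j\cup\cG$, $F\in\cL_j$ and $x\in E$,
\begin{align}
\rho(x)\,\norm{(I-P_F)P_E}&\le\dist(x,F),\label{cut-angle}\\
\norm{(I-P_F)P_E\nabla\psi_0(x)}&\le L\dist(x,F).\label{cut-gradient}
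\end{align}
Let $a_i'$ be row $i$ of $(I-P_F)P_E$, so that $a_i$ is the gradient of $\ell_{F,i}$ along $E$. If $a_i\ne0$, then $G=E\cap\{\ell_{F,i}=0\}$ belongs to $\cG$, and
\[
\rho(x)\le\norm{x-\Pi_Gx}=|\ell_{F,i}(x)|/\norm{a_i}.
\]
Moreover, $P_Ga_i=0$, so tangency gives $a_i'\nabla\psi_0(\Pi_Gx)=0$. It follows that $\rho(x)\norm{a_i}\le|\ell_{F,i}(x)|$ and $|a_i'\nabla\psi_0(x)|\le L|\ell_{F,i}(x)|$. Both inequalities are trivial if $a_i=0$. Squaring and summing over $i$ proves the claim.

\emph{Step 2: local corrections.} Let $0<\eta\le\kappa/2$, where $\kappa$ is given by Lemma \ref{lemma-local} for the complexity of the translates and dilates of $\cL$. Until $\eta$ is fixed, the implied constants do not depend on it. Let $z\in\Omega$, $\rho=\rho(z)$ and $r=\eta\rho$. Members of $\cL$ of dimension less than $j$ lie in $\cG$, so every member that meets $B(z,r)$ has dimension $j$.

For two such members, $E$ and $F$, put $\delta=\norm{\Pi_Ez-\Pi_Fz}$. Because their dimensions agree, $\norm{P_E-P_F}=\norm{(I-P_F)P_E}$. We apply \eqref{cut-angle} and \eqref{cut-gradient} at $x=\Pi_Ez$, where $\norm{x-z}\le r$, $\rho(x)\ge\rho/2$ and $\dist(x,F)\le\delta$. With $v=\nabla\psi_0(z)$, this gives
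\begin{equation}\label{local-estimates}
\norm{P_E-P_F}\le2\delta/\rho,\qquad
\norm{(I-P_F)P_Ev}\le L\delta+(2\delta/\rho)Lr\le2L\delta.
\end{equation}
We also have
\begin{equation}\label{normal-part}
\norm{(I-P_E)v}\le3L\rho.
\end{equation}
If $\rho=1$, this follows from \eqref{bump-facts}. Otherwise, take $G\in\cG$ and $x\in G$ with $\norm{x-z}=\rho$. Since $\nabla\psi_0(x)=P_G\nabla\psi_0(x)$, inequality \eqref{cut-gradient} for the pair $(G,E)$ gives $\norm{(I-P_E)\nabla\psi_0(x)}\le L\dist(x,E)\le2L\rho$. Adding $\norm{v-\nabla\psi_0(x)}\le L\rho$ proves \eqref{normal-part}. The identity
\[
P_E-P_F=(I-P_F)P_E+(P_E-P_F)(I-P_E)
\]
now yields $\norm{(P_E-P_F)v}\le8L\delta$.

When $B(z,r)$ is rescaled to the unit ball, $\norm{p_E-p_F}$ becomes $\delta/r$. So, \eqref{parallel} holds by \eqref{local-estimates}, and $v$ satisfies the hypothesis of Lemma \ref{lemma-local}(1) with the constant $8Lr$. Let $f$ be the resulting function, and set $f_z(x)=\psi_0(z)+rf((x-z)/r)-rf(0)$. Then $f_z$ is tangent to $\cL$ on $B(z,r)$, and, using \eqref{normal-part},
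\begin{equation}\label{local-correction}
[f_z]\lesssim1,\qquad\norm{\nabla f_z-\nabla\psi_0}\lesssim\rho,\qquad|f_z-\psi_0|\lesssim\eta\rho^2\quad\text{on }B(z,r).
\end{equation}
Lemma \ref{lemma-local}(2) also gives a $K_1$-bump $\beta_z$ for $\cL$ on $B(z,r)$, where $K_1\lesssim1$ does not depend on $z$ or $\eta$. If no member of $\cL$ meets $B(z,r)$, we take $f_z=\psi_0$ and a standard bump instead.

\emph{Step 3: gluing.} By Vitali's covering lemma, there are points $z_i\in\Omega$, with $r_i=\eta\rho(z_i)$, such that the balls $B(z_i,r_i/\sqrt{K_1})$ cover $\Omega$ and the balls with the same centers and one fifth of the radii are disjoint. Let $x\in\Omega$. Since $\rho$ is $1$-Lipschitz and $\eta\le1/4$, any $B(z_i,r_i)$ that meets $B(x,\eta\rho(x))$ has $3/5\le\rho(z_i)/\rho(x)\le5/3$. By comparing volumes, the number of such $i$ is $\lesssim1$. By \eqref{bump-facts}, $\sum_i\beta_{z_i}\ge1/2$ on $\Omega$. Hence, $\phi_i=\beta_{z_i}/\sum_k\beta_{z_k}$ is a locally finite partition of unity on $\Omega$. Its members are tangent to $\cL$ on $\Omega$, and
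\[
\norm{\nabla\phi_i}\lesssim(\eta\rho)^{-1},\qquad\norm{\nabla^2\phi_i}\lesssim(\eta\rho)^{-2}.
\]
Here and below, the gradients are locally Lipschitz on $\Omega$, and bounds on second derivatives hold almost everywhere.

Let $u=\sum_i\phi_i(f_{z_i}-\psi_0)$ on $\Omega$, and let $u=0$ elsewhere. By \eqref{local-correction},
\[
|u|\lesssim\eta\rho^2,\qquad\norm{\nabla u}\lesssim\rho,\qquad\norm{\nabla^2u}\lesssim1/\eta\quad\text{on }\Omega.
\]
Fix $\eta\gtrsim1$ so that $|u|\le1/4$. The first two bounds show that $u$ is $C^1$ on $\R^q$ and that $\nabla u=0$ outside $\Omega$. Moreover, $[u]\lesssim1$. Indeed, if the segment from $x$ to $\tilde x$ lies in $\Omega$, then the third bound applies. If it does not, then $\rho(x),\rho(\tilde x)\le\norm{x-\tilde x}$, and the second bound applies.

On $\Omega$, the function $\psi_0+u=\sum_i\phi_if_{z_i}$ is tangent to $\cL$. Outside $\Omega$, its gradient is $\nabla\psi_0$, so consider $x\in G\cap F$ with $G\in\cG$ and $F\in\cL$. If $\dim F<j$, then $F\in\cG$, and tangency at $x$ holds by the choice of $\psi_0$. If $\dim F=j$, then \eqref{cut-gradient} gives
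\[
(I-P_F)\nabla\psi_0(x)=(I-P_F)P_G\nabla\psi_0(x)=0.
\]
Thus, $\psi_0+u$ is tangent everywhere. Finally, fix a smooth $\chi:\R\to[0,1]$ that equals zero on $(-\infty,1/4]$ and one on $[3/4,\infty)$. Then $\chi(\psi_0+u)$ is the required bump.
\end{proof}

For the converse, we must turn a rational function with a dense image into a solver that fails. We do so by evaluating the function in auxiliary unknowns that can be made arbitrarily small.

\begin{lemma}\label{lemma-divergence}
If $\Sigma$ is not thin, then, for each of \eqref{row-action} and \eqref{column-action}, there are a consistent system and a run over $\Sigma$, with vector sketches and infinitely many disjoint sweeps, for which $\{y_k\}$ does not converge.
\end{lemma}

\begin{proof}
Let $f=g/h$ have $f(\Sigma^m)$ dense. Write $g=\sum_\alpha g_\alpha X^\alpha$ and $h=\sum_\alpha h_\alpha X^\alpha$, where $\alpha$ ranges over all multi-indices up to a common degree. The coordinates of $y$ will be $a_i$ and $u_{i,\alpha}$ for $i=1,2$. Let the rows of $M$ be the coordinate functionals, their negatives, and the functional $\sum_\alpha(g_\alpha u_{1,\alpha}-h_\alpha u_{2,\alpha})$. Take $b=0$, and take $A=M$ or $A=M'$ according to the iteration. Since $M$ has full column rank, $y_0$ may be any vector.

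Let $\sigma\in\Sigma^m$ satisfy $h(\sigma)\ne0$. Let $\xi_1,\xi_2,\xi_3\in\Sigma$ be such that $\epsilon=(\xi_1-\xi_2)/\xi_3$ is defined and nonzero. Each of the equations
\[
\xi_3u_{i,0}=(\xi_1-\xi_2)a_i,\qquad u_{i,\alpha+e_l}=\sigma_lu_{i,\alpha},\qquad
\sum_\alpha(g_\alpha u_{1,\alpha}-h_\alpha u_{2,\alpha})=0
\]
has the form $w'My=0$ for a vector $w$ with entries in $\Sigma$. Their common solutions form the line on which $a_2=f(\sigma)a_1$ and $u_{i,\alpha}=\epsilon\sigma^\alpha a_i$.

Let $\mathcal S$ be the closure of the set of finite products of the maps \eqref{recursion} with vector sketches over $\Sigma$. Then $\mathcal S$ is closed under multiplication. The powers of a finite product of orthogonal projections converge to the projection onto the intersection of their ranges \cite{halperin1962}. Hence, $\mathcal S$ contains the projection onto each of the lines above. Because $\Sigma$ is infinite, it is unbounded or has an accumulation point, so $|\epsilon|$ can be made arbitrarily small. By the density of $f(\Sigma^m)$, the set $\mathcal S$ therefore contains the projection onto every line through the origin in the plane $H=\{u=0\}$.

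Let $z,\tilde z\in H$ be unit vectors at an angle $\omega$. Projecting onto $l$ equally spaced lines takes $z$ to $\cos^l(\omega/l)\tilde z$, which tends to $\tilde z$ as $l\to\infty$. Thus, finitely many iterations take $z$ as close to $\tilde z$ as we wish. Also, each row of $M$ annihilates some unit vector of $H$, and that vector is fixed by the iteration that uses this row alone. Fix a unit vector $z_0\in H$. Travel from $z_0$ to each of these vectors in turn, using the corresponding row on arrival, then to $-z_0$, and then back to $z_0$. All the maps are nonexpansive, so the errors at most add up. Consequently, for each $i\ge1$, there is a sweep that takes $z_0$ to within $2^{-i-1}$ of $-z_0$ and ends within $2^{-i-1}$ of $z_0$. Concatenate these sweeps, starting from $y_0=z_0$. The iterates come within $1/2$ of each of $z_0$ and $-z_0$ infinitely often.
\end{proof}

We can now prove the main result. Its statements concern every run, and so they hold surely for every randomized or adaptive rule.

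\begin{theorem}\label{theorem-main}
For an alphabet $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ is thin.
\item For all $n$ and $d$, there is a $C=C(\Sigma,n,d)$ such that \eqref{displacement} holds for every consistent $n\times d$ system and every run over $\Sigma$.
\item For every consistent system, there is a $\gamma\in[0,1)$ such that $\norm{y_t}^2\le\gamma\norm{y_s}^2$ for every sweep $[s,t)$ of every run over $\Sigma$.
\item For every consistent system, $y_k\to0$ on every run over $\Sigma$ that has infinitely many disjoint sweeps.
\end{enumerate}
When these hold, we may take $C=\lambda(m)^m$ for an $m$ that depends only on $n$ and $d$. Moreover, $\{y_k\}$ converges on every run over $\Sigma$, and every window satisfies
\begin{equation}\label{contraction}
\norm{y_t}^2\le\left(1-\theta(s,t)^2/C\right)\norm{y_s}^2.
\end{equation}
\end{theorem}

\begin{proof}
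Assume (1), and let $\cL=\{\ker Q_k:s\le k<t\}$. Each nonzero $Q_k$ equals $G(G'G)^{-1}G'$, where $G$ consists of at most $q$ linearly independent columns of $M'W_k$. Treating the entries of $M$ as fixed constants, we see that the complexity of $\cL$ is bounded in terms of $n$ and $d$. If $R=\norm{y_t-y_s}>0$, let $\psi$ be the $K$-bump for $\cL$ on $B(y_s,R)$ from Lemma \ref{lemma-bump}. We have $y_{k+1}\in\ker Q_k$ and $y_k-y_{k+1}\perp\ker Q_k$, so $\nabla\psi(y_{k+1})'(y_k-y_{k+1})=0$. By Taylor's theorem,
\[
1=\psi(y_s)-\psi(y_t)\le\frac{K}{2R^2}\sum_{k=s}^{t-1}\norm{y_{k+1}-y_k}^2.
\]
Together with \eqref{pythagoras}, this proves (2) with the stated constant.

Assume (2). The norms $\norm{y_k}$ are nonincreasing, so \eqref{displacement} shows that $\{y_k\}$ is a Cauchy sequence. For $s\le k<t$, we have $Q_ky_{k+1}=0$, and therefore
\[
\norm{Q_ky_s}^2\le\norm{y_s-y_{k+1}}^2\le C\left(\norm{y_s}^2-\norm{y_t}^2\right).
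\]
This is \eqref{contraction}, and (3) follows with $\gamma=1-\theta_M^2/C$. Next, (3) implies (4) because the norms are nonincreasing. Lastly, (4) implies (1) by Lemma \ref{lemma-divergence}.
\end{proof}

To compare with \cite[Theorem 4.6]{PJM2021}, we restate the result in terms of stopping times. Let $\theta\in[0,1)$, and let $0=s_0<s_1<\cdots$ be any finite stopping times for $\{\cF^k\}$. Call the window $[s_i,s_{i+1})$ \emph{productive} if its reach exceeds $\theta$, and let $\pi_i$ be the probability of this event given $\cF^{s_i}$. Let $\tau_0=0$, and let $\tau_k$ be the right endpoint of the $k$th productive window, or $\infty$ if there is none.

\begin{corollary}\label{corollary-stopping}
Consider any solver \eqref{row-action} or \eqref{column-action} with sketch entries in an alphabet $\Sigma$.
\begin{enumerate}
\item Suppose that, with probability one, $\pi_i\ge\pi>0$ and $\mathbb E[s_{i+1}-s_i\mid\cF^{s_i}]\le N$ for all $i$. Then $\mathbb E[\tau_k]\le kN/\pi$, and $\norm{y_{\tau_{k+1}}}^2\le\gamma_k\norm{y_{\tau_k}}^2$ for random variables $\gamma_k\in[0,1)$.
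\item Suppose only that $\Sigma$ is thin and $\theta>0$, and let $\gamma=1-\theta^2/C$. Then $\norm{y_{\tau_k}}^2\le\gamma^k\norm{y_0}^2$ whenever $\tau_k<\infty$. Moreover, with probability one on the event $\{\sum_i\pi_i=\infty\}$, we have $y_k\to0$ and
\[
\limsup_{l\to\infty}\frac{\log\norm{y_{s_l}}^2}{\pi_0+\cdots+\pi_{l-1}}\le\log\gamma.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Z_i$ be the indicator that $[s_i,s_{i+1})$ is productive, and let $Y_i$ be the indicator of $\{s_i<\tau_k\}$. They are measurable with respect to $\cF^{s_{i+1}}$ and $\cF^{s_i}$, respectively. In the first case,
\[
k\ge\mathbb E\sum_iY_iZ_i\ge\pi\,\mathbb E\sum_iY_i,\qquad
\mathbb E[\tau_k]=\mathbb E\sum_iY_i(s_{i+1}-s_i)\le N\,\mathbb E\sum_iY_i,
\]
which gives the bound on $\mathbb E[\tau_k]$. A nonzero iterate cannot stay fixed throughout a window of positive reach, so \eqref{pythagoras} supplies $\gamma_k<1$.

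In the second case, \eqref{contraction} shows that each productive window multiplies $\norm{y}^2$ by at most $\gamma$. By L\'evy's extension of the Borel--Cantelli lemmas \cite[\S12.15]{williams1991}, $\sum_{i<l}Z_i/\sum_{i<l}\pi_i\to1$ with probability one on $\{\sum_i\pi_i=\infty\}$. The result follows.
\end{proof}

For $\theta=0$ and $s_i=iN$, the hypothesis of the first part is the exploratory property as it is used in \cite{PJM2021}. That part, which is elementary, thus recovers \cite[Theorem 4.6]{PJM2021} without the factor $\rnk(A)$. The substance lies in the second part, which fails for every alphabet that is not thin, by Lemma \ref{lemma-divergence}.

The requirement $\theta>0$ cannot be dropped, even for finitely many sketches. Let $A$ have rows $(1,0,0)$, $(1,1,0)$ and $(0,0,1)$, let $b=0$, and always project onto the first violated equation. This rule is $1$-Markovian and exploratory with $\pi=1$. From $x_0=(0,1,1)'$, however, it alternates between the first two equations, and $x_{2k}=(0,2^{-k},1)'$. Hence, \cite[Corollary 4.7]{PJM2021} and \cite[Corollary 3.8]{PJM2022} need a stronger hypothesis than the one stated there. In \cite{PJM2021}, the step that fails is Lemma 4.2, since here the iterates span $\R^3$ while the search directions span a plane.

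\section{Applications}
\label{section-applications}

To use these results, one checks that the alphabet is thin and that productive windows occur. We illustrate both tasks.

\subsection{Finite Sets of Sketches}

Finite alphabets are thin. Every sweep of a cyclic or randomly permuted method has reach at least $\theta_M$, and so does every window that begins with a projection onto the most distant hyperplane. More generally, for finitely many sketches, a qualitative form of exploration suffices if it is required of every direction and not only of the current error.

\begin{proposition}
Suppose that the sketches come from a finite set. Suppose also that, for every $i$ and every nonzero $v\in\row(M)$, with probability one,
\[
\mathbb P\left[\,Q_kv\ne0\text{ for some }k\in[iN,(i+1)N)\mid\cF^{iN}\right]\ge\pi>0.
\]
Then there are stopping times with $\mathbb E[\tau_k]\le kN/\pi$ and a constant $\gamma<1$ such that $\norm{y_{\tau_k}}^2\le\gamma^k\norm{y_0}^2$.
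\end{proposition}

\begin{proof}
Call a set of the possible projections \emph{spanning} if no nonzero vector of $\row(M)$ is annihilated by all of its members. By finiteness and compactness, there is a $\theta\in(0,1)$ such that, for every nonzero $y\in\row(M)$, every spanning set has a member with $\norm{Qy}>\theta\norm{y}$. Thus, if $y_{iN}\ne0$, then the set $\{Q:\norm{Qy_{iN}}\le\theta\norm{y_{iN}}\}$ annihilates some nonzero $v\in\row(M)$. We may choose $v$ as a function of this set, so that it is $\cF^{iN}$-measurable and takes finitely many values. The window $[iN,(i+1)N)$ is productive as soon as $Q_kv\ne0$ for one of its iterations. Hence, $\pi_i\ge\pi$, and both parts of Corollary \ref{corollary-stopping} apply.
\end{proof}

\subsection{Floating Point Sketches}

For $p\in\mathbb N$, let
\[
\Sigma_p=\{\mu2^k:\mu,k\in\mathbb Z,\ |\mu|<2^p\}.
\]
Sketches over $\Sigma_p$ produce infinitely many search directions, with arbitrarily small angles between them, whenever $\rnk(A)\ge2$. So, the determinants that govern the rates in \cite{PJM2021} have infimum zero. Nevertheless, we have the following.

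\begin{proposition}\label{proposition-float}
The alphabet $\Sigma_p$ is thin, and \eqref{displacement} holds over $\Sigma_p$ with $C\le2^{cp}$, where $c$ depends only on $n$ and $d$. For the $2\times2$ identity matrix, every valid $C$ is at least $2^{p-1}$.
\end{proposition}

\begin{proof}
Let $f=g/h$, and let $\mathbb F$ be the countable field generated by the coefficients. Suppose $f(\sigma_\nu)\to t\ne0$ with $\sigma_\nu\in\Sigma_p^m$. Along a subsequence, the integers $\mu$ are constant, so $g(\sigma_\nu)=\sum_\alpha c_\alpha2^{k_\alpha(\nu)}$ with fixed $c_\alpha\in\mathbb F$. Along a further subsequence, each difference of two exponents is constant or tends to $\pm\infty$. Merge the terms whose exponents differ by constants. The leading term that survives shows that $g(\sigma_\nu)$ is asymptotic to a fixed nonzero element of $\mathbb F$ times a power of two. The same holds for $h(\sigma_\nu)$, so $t\in\mathbb F$. Hence, the closure of $f(\Sigma_p^m)$ is countable, and $\Sigma_p$ is thin.

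Let $\lambda_p$ denote the function of Lemma \ref{lemma-gaps} for $\Sigma_p$. By absorbing the integers $\mu$ into the coefficients, we can cover a set of complexity at most $m$ over $\Sigma_p$ by $H=m2^{(p+1)m}$ sets of complexity at most $m$ over $\Sigma_1$. Put $D=\lceil3\lambda_1(m)\rceil$. If any interval is divided into $D$ equal closed parts, then each of these $H$ sets misses one of the parts. After $l$ rounds of subdivision, each set meets at most $(D-1)^l$ of the $D^l$ parts. For $l=\lfloor D\log H\rfloor+1$, we have $H(1-1/D)^l<1$, so some part misses all of the sets. Thus, we may take $\lambda_p(m)\le2^{c_mp}$ with $c_m$ independent of $p$, and Theorem \ref{theorem-main} gives the upper bound.

For the lower bound, start from $y_0=(0,1)'$. Use the sketches $(1,\mu2^{-p})'$ for $\mu=0,\ldots,2^p$, and then $(\mu2^{-p},1)'$ for $\mu=2^p-1,\ldots,0$. This is a sweep of reach one, and its first iteration fixes $y_0$. The angles $\omega_i$ between consecutive sketches are at most $2^{-p}$ and add up to a right angle. So, the final squared norm is $\prod_i\cos^2\omega_i\ge1-\sum_i\omega_i^2\ge1-2^{1-p}$. The claim follows from \eqref{contraction}.
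\end{proof}

This gives a simple design rule. Take any procedure that proposes sketches, such as one that weights equations by their residuals, and round each proposed entry to $p$ significant bits. The update is still an exact projection, and standard basis vectors are unchanged. Every sweep of the rounded solver multiplies the squared error by at most $1-2^{-cp}\theta_M^2$, regardless of its length and of the range of magnitudes in the sketches.

\subsection{Streaming Equations}

Suppose that equations $\alpha_k'x=\beta_k$ arrive one at a time, with $0\ne\alpha_k\in\Sigma_p^d$ and with a common solution $x^*$. Projecting onto each equation in turn is \eqref{row-action} with $A=I$, $b=x^*$ and $W_k=\alpha_k$. The streams in \cite[\S5.6]{PJM2021} are independent and identically distributed. Here, the stream may be chosen by an adversary who sees the iterates. By Theorem \ref{theorem-main} and Proposition \ref{proposition-float}, $\{x_k\}$ converges to some $x_\infty$, and \eqref{contraction} holds with a constant that depends only on $d$ and $p$. Since $\alpha_k'x_{k+1}=\beta_k$,
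\[
|\alpha_k'x_\infty-\beta_k|/\norm{\alpha_k}\le\norm{x_\infty-x_{k+1}}\to0.
\]
In particular, $x_\infty=x^*$ whenever $\limsup_k|\alpha_k'v|/\norm{\alpha_k}>0$ for every $v\ne0$.

\subsection{Alphabets That Fail}

The function $(X_1-X_2)/X_3$ shows that the integers are not thin. Because $\log2/\log3$ is irrational, the same function shows that
\[
\{0\}\cup\{2^{-k}:k\ge0\}\cup\{3^{-k}:k\ge0\}
\]
is not thin. By Lemma \ref{lemma-divergence}, this countable compact alphabet admits a solver that does not converge, although it is the union of two thin alphabets (the proof of thinness in Proposition \ref{proposition-float} works in any base).

\section{Conclusion}
\label{section-conclusion}

We asked what can replace a finite set of search directions in the worst case theory of adaptive row-action and column-action solvers. For restrictions on the entries of the sketches, the answer is thinness. Thin alphabets give a deterministic contraction over every productive window of any length, and every other alphabet admits a solver that fails to converge. The results assume exact arithmetic in the updates, and their constants are not explicit in the dimensions. The necessity of thinness refers to guarantees that hold for all systems. Characterizing the admissible sets of sketches for one fixed matrix is a question that we leave open.

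\end{document}
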